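# Conditionally Tight Time Bounds for Mallows Inference with Pairwise Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn a Mallows model from pairwise comparisons, one must sample rankings that agree with the comparisons and evaluate their total probability. We ask how fast these tasks can be performed with a worst-case accuracy guarantee. Let there be $m$ alternatives, and let the dispersion be $\phi=1-\Theta(m^{-\gamma})$. For $0\le\gamma<1$ and comparisons that form a forest, we give an exact sampler with expected running time $\exp(m^{1-\gamma/2+o(1)})$. The exponent $1-\gamma/2$ cannot be lowered, even for approximate sampling or factor-two likelihood estimation, unless 3-SAT with $N$ clauses has a randomized $2^{O(N^{1-\delta})}$-time algorithm for some $\delta>0$. Adding an analogous hypothesis on random 3-XOR, we obtain two further optimal exponents. For comparisons of treewidth at most $m^\beta$ and $\gamma<1$, the exponent is $\max\{\beta,1-\gamma/2\}$. For unrestricted comparisons and $\gamma\le3/2$, it is $\min\{1,3-2\gamma\}$.

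**Keywords:** Mallows models, pairwise comparisons, posterior sampling, linear extensions, fine-grained complexity

## 1. Introduction

Preference data seldom arrives as complete rankings. A user orders a few products, picks one link from a page, or compares two films. Fitting a ranking model to such data, or predicting the user's other preferences, requires inference in the model conditioned on a set of pairwise comparisons.

Lu and Boutilier (2014) developed this program for the Mallows model. Their sampler AMP is fast but can be far from the posterior. Its Metropolis correction MMP converges to the posterior, but comes with no bound on the time needed. They also proved that exact likelihood evaluation is #P-hard. That proof uses dispersion $\phi=1$, where approximation takes polynomial time. It therefore does not tell us how far their approximate methods can be improved, or whether simple evidence and a diffuse prior help. Diffuse priors matter in practice: their Movielens models have $m=200$ alternatives and $\phi\approx0.98$, so that $1-\phi\approx m^{-0.74}$.

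We answer these questions quantitatively. Take $\phi=1-\Theta(m^{-\gamma})$ and write the best worst-case running time as $\exp(m^{e+o(1)})$. We obtain the following exponents, for both approximate sampling and likelihood estimation. The upper bounds are unconditional. The lower bounds use hypotheses stated in Section 2.2.

| Comparisons | Range | Exponent $e$ | Hypotheses |
|---|---|---|---|
| Forest | $0\le\gamma<1$ | $1-\gamma/2$ | 3-SAT |
| Treewidth at most $m^\beta$ | $0\le\gamma<1$, $0\le\beta\le1$ | $\max\{\beta,\,1-\gamma/2\}$ | 3-SAT and random 3-XOR |
| Unrestricted | $0\le\gamma\le3/2$ | $\min\{1,\,3-2\gamma\}$ | random 3-XOR |

Thus, under these hypotheses, forests are already hard, but their exponent falls steadily as the prior spreads out. For unrestricted comparisons the exponent does not fall until $1-\phi$ drops below $1/m$.

Our main algorithm summarizes a ranking by a *sketch* of about $m\sqrt{1-\phi}$ numbers, counts the rankings behind each sketch, and corrects the remaining error by rejection. The matching lower bound builds a forest whose posterior simulates a system of about $m\sqrt{1-\phi}$ four-state variables, interacting along a bounded-degree graph of our choice. The evidence never links two of these variables. All their interaction comes from the reference ranking.

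Our results concern the worst case over evidence and reference rankings. We make no claim about evidence drawn from the model itself, or about the practical speed of our sampler.

Section 2 gives definitions and reviews earlier work. Section 3 presents the algorithms. Sections 4 and 5 give the reductions for forests and for unrestricted evidence. Section 6 derives the table, and Section 7 lists what remains open.

## 2. Preliminaries

We first fix notation, then define the inference tasks and hypotheses, and finally discuss related work.

### 2.1 Pairwise Evidence and Mallows Posteriors

Let $A$ be a set of $m\ge3$ alternatives. A *ranking* $r$ is a total order on $A$, and we write $x\succ_r y$ if $x$ precedes $y$. *Evidence* is an acyclic set $v$ of comparisons $x\succ y$. Its set of linear extensions is $\Omega(v)$.

Fix a reference ranking $\sigma$, and let $\sigma(x)\in[m]$ be the rank of $x$. A pair is *inverted* in $r$ if $r$ and $\sigma$ order it differently. The number of inverted pairs is $d(r,\sigma)$. For $\phi\in(0,1)$, the Mallows (1957) model conditioned on $v$ is

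$$P_v(r)=\frac{\phi^{d(r,\sigma)}}{Z_v}\quad(r\in\Omega(v)),\qquad Z_v=\sum_{r\in\Omega(v)}\phi^{d(r,\sigma)}.$$

The probability that a Mallows ranking agrees with $v$ is $Z_v/Z_\emptyset$, and $Z_\emptyset$ has a product formula. Throughout, $\lambda=-\ln\phi$ and $\ell=\lceil\log_2m\rceil$. We take $\phi$ rational and omit factors polynomial in its length.

The *comparison graph* has vertex set $A$ and one edge for each comparison listed in $v$. No transitive closure is taken. A ranking of a subset gives a path, a choice from a set gives a star, and a top-$t$ list gives a tree. The *treewidth of $v$* is the treewidth of this graph, and $v$ is a *forest* if the graph is one. The graph does not involve $\sigma$, which may interleave its components arbitrarily.

### 2.2 Inference Tasks and Hypotheses

On input $(v,\sigma,\phi)$, an *estimator* returns a number within a factor 2 of $Z_v$ with probability at least $3/4$. A *sampler* returns a ranking whose law is within total variation distance $1/4$ of $P_v$.

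**Definition 1** *Fix a rational $\gamma\ge0$ and let $\phi=1-1/(2\lceil m^\gamma\rceil)$. The* exponent *of estimation, or of sampling, on a class of evidence is the infimum of the $e>0$ for which the task can be solved on that class, for all $\sigma$, in time $\exp(O(m^e))$.*

This is the power index of Stearns and Hunt (1990), measured in terms of $m$. Our first assumption is the randomized form of their Satisfiability Hypothesis, also called Weak ETH.

**Hypothesis 2** *For no $\delta>0$ can 3-SAT with $N$ clauses be decided with bounded error in time $2^{O(N^{1-\delta})}$.*

A *3-XOR system* consists of equations over $\mathbb F_2$, each on three distinct variables. In a random system, the triples and right-hand sides are uniform and independent.

**Hypothesis 3** *Fix any integer $K\ge1$ and $\delta>0$, and consider systems with $n$ variables and $Kn$ equations. No randomized algorithm running in time $2^{O(n^{1-\delta})}$ does both of the following for all large $n$:*

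- *it accepts, with probability at least $2/3$, each system in which $3/4$ of the equations can be satisfied simultaneously;*
- *it rejects a random system with probability at least $2/3$.*

This is a nearly exponential, XOR version of the hypothesis of Feige (2002). It is supported by linear-degree sum-of-squares lower bounds (Grigoriev, 2001; Schoenebeck, 2008; see also Kothari et al., 2017).

We avoid hypotheses of the form $2^{\Omega(n)}$, because subexponential algorithms for 3-SAT have recently been reported; see Jansen (2026) and Molter (2026) for discussion. Our reductions, Theorems 9 and 15, are unconditional.

### 2.3 Related Work

At $\phi=1$, $Z_v$ is the number of linear extensions. Computing it is #P-complete (Brightwell and Winkler, 1991). It nevertheless has a fully polynomial randomized approximation scheme (Dyer et al., 1991; Bubley and Dyer, 1999), and uniform extensions can be drawn exactly in expected polynomial time (Huber, 2006). Kangas et al. (2016) count extensions in time $m^{O(w)}$ for treewidth $w$, using variable elimination. For $\phi<1$ that method does not apply directly, since the weight couples every pair of alternatives.

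The closest algorithm for general $\phi$ is the exact dynamic program of Kenig et al. (2018). It is exponential in the *cover width*, which depends on $\sigma$ and can be linear in $m$ even for disjoint comparisons. Ping et al. (2020) develop importance samplers built on AMP. On the negative side, finding the extension of $v$ nearest to $\sigma$ is NP-hard (Brandenburg et al., 2013). We know of no earlier matching upper and lower bounds on the exponent as a function of the dispersion.

We borrow several ideas. Quantile summaries were used to approximate inversion counts by Ajtai et al. (2002). Cancelling unwanted comparisons by pairing an order with its reverse goes back to McGarvey (1953). Section 4 starts from Karp's (1972) reduction to feedback arc set and uses a Peierls-type argument. Section 5 starts from a variant of Feige's (2002) clause–literal graph, read as a precedence-constrained scheduling problem in the manner of Ambühl et al. (2011).

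## 3. Sampling from Mallows Posteriors

We first develop the sketch sampler, which exploits small treewidth. We then record what standard tools give for unrestricted evidence.

### 3.1 An Exact Sampler Based on Sketches

Give each alternative $x$ a *time* $t_x\in[m^2]$ and the *key* $mt_x+\sigma(x)$. Keys are distinct, and a key determines both $x$ and $t_x$. Let $r(t)$ list the alternatives by increasing key. Call $t$ *feasible* if $r(t)\in\Omega(v)$.

Fix an integer $h\ge1$ and build a binary tree of intervals of $\sigma$, with root $A$. An interval $I$ with $|I|>h$ is split into its first $\lceil|I|/2\rceil$ members $I^-$ and the rest $I^+$. Smaller intervals are leaves.

For each internal node $I$, list its members by increasing key and cut the list into *cells* of size $h$, the last possibly smaller. Each alternative lies in at most $\ell$ internal nodes, so the number $R$ of cells is at most $2m\ell/h$.

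The *sketch* $S(t)$ records two numbers for each cell: its largest key, and how many of its members lie in $I^-$. Let $n^\pm_{I,j}$ be the number of members of $I^\pm$ in the $j$th cell of $I$. The sketch determines

$$\hat d(S)=\sum_I\sum_{j<j'}n^+_{I,j}\,n^-_{I,j'}.$$

**Example 1** *Let $\sigma=abcd$, $h=2$ and $r(t)=cadb$. The only internal node is the root, with cells $\{c,a\}$ and $\{d,b\}$. Then $\hat d=1$, which counts the pair $\{b,c\}$. The other two inverted pairs lie inside cells.*

**Lemma 4** *For every $t$, we have $0\le d(r(t),\sigma)-\hat d(S(t))\le mh(\ell+1)/2$.*

**Proof** A pair either lies in a leaf or is split by exactly one internal node $I$. The sum $\hat d$ counts the inverted pairs of the second kind that occupy different cells of $I$. Every other inverted pair shares a cell or a leaf. An alternative belongs to at most $\ell+1$ such sets, each of size at most $h$. ■

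**Lemma 5** *Suppose $v$ has treewidth at most $w$, where $w\ge1$. In time $m^{O(w+R)}$ one can compute, for all sketches $S$, the number $c(S)$ of feasible $t$ with $S(t)=S$. In the same expected time one can draw such a $t$ uniformly.*

**Proof** There are $m^{O(R)}$ candidate sketches. Fix one whose boundary keys $b_1<b_2<\cdots$ at each node $I$ are possible keys of members of $I$, and put $b_0=0$. Then $S(t)=S$ exactly when both of the following hold:

1. Each boundary key is attained. This fixes the times of certain alternatives.
2. For each $I$ and $j$, the interval $(b_{j-1},b_j]$ contains exactly $n^-_{I,j}$ keys from $I^-$ and $n^+_{I,j}$ keys from $I^+$.

Introduce $2R$ indeterminates $z^\pm_{I,j}$. Give $x$ a unary factor: the product of those $z^\pm_{I,j}$ for which $x\in I^\pm$ and the key of $x$ lies in the $j$th interval of $I$. Set this factor to zero if $t_x$ violates condition 1. Give each comparison in $v$ a binary factor, the indicator that it is satisfied. Then $c(S)$ is one coefficient of the sum, over all $t$, of the product of the factors.

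A tree decomposition of minimum width can be found in time $m^{O(w)}$ (Arnborg et al., 1987). Variable elimination along it uses $m^{O(w)}$ operations on polynomials. Each polynomial has at most $(m+1)^{2R}$ coefficients, of $O(m\log m)$ bits each. To sample, fix the times one by one, using the same computation for the conditional counts. ■

> **Algorithm 1** Sketch Sampler
>
> **Input:** $v,\sigma,\phi,h$
>
> 1. Compute all $c(S)$ and $\Lambda=\sum_Sc(S)\phi^{\hat d(S)}$.
> 2. Draw $S$ with probability $c(S)\phi^{\hat d(S)}/\Lambda$.
> 3. Draw a feasible $t$ with $S(t)=S$ uniformly.
> 4. If all times are distinct, accept with probability $\phi^{d(r(t),\sigma)-\hat d(S)}$.
> 5. If $t$ was not accepted, return to Step 2.
>
> **Output:** $r(t)$

**Theorem 6** *Let $0<\lambda\le1$, and let $v$ have treewidth at most $w$, where $w\ge1$. One can sample exactly from $P_v$ in expected time*

$$m^{O(w)}\exp\!\big(O(m\sqrt\lambda\,\ln^{3/2}m)\big).$$

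*With a further factor $\varepsilon^{-2}$, one can estimate $Z_v$ to relative error $\varepsilon$ with probability $3/4$.*

**Proof** One round proposes a feasible $t$ with probability $\phi^{\hat d(S(t))}/\Lambda$. Each ranking arises from exactly $B=\binom{m^2}{m}$ vectors of distinct times. Hence a round outputs $r\in\Omega(v)$ with probability $B\phi^{d(r,\sigma)}/\Lambda$. The sampler is therefore exact, and its acceptance probability is $BZ_v/\Lambda$.

Times are nondecreasing along $r(t)$. So the total number of vectors that give one ranking is at most

$$\binom{m^2+m-1}{m}\le B\Big(1+\frac{m-1}{m^2-m+1}\Big)^m\le 3B.$$

Lemma 4 now gives $\Lambda\le3BZ_v\exp(\lambda mh(\ell+1)/2)$. Choose $h=\Theta(\sqrt{\ln m/\lambda})$. Both $\lambda mh\ell$ and $R\ln m$ are then $O(m\sqrt\lambda\ln^{3/2}m)$, which proves the time bound. Since $B$ and $\Lambda$ are known, the empirical acceptance rate estimates $Z_v$. ■

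### 3.2 Unrestricted Evidence

For very small $\lambda$, uniform extensions are good proposals. We show this by combining the coupling of Bubley and Dyer (1999) with the usual passage from contraction to concentration (see Ollivier, 2009).

**Lemma 7** *Let $r$ be uniform on $\Omega(v)$ and let $f=d(r,\sigma)$. For all real $\theta$, we have $\mathbb E\,e^{\theta(f-\mathbb Ef)}\le e^{\theta^2m^3/3}$.*

**Proof** Put $M=(m^3-m)/6$ and $q_i=i(m-i)/M$. Consider the chain that picks index $i$ with probability $q_i$ and tosses a fair coin. On heads it swaps ranks $i$ and $i+1$, provided the result lies in $\Omega(v)$. This chain is symmetric and ergodic.

Join two extensions that differ by exchanging ranks $i<j$ by an edge of length $j-i$, and use the resulting path metric. Couple the two ends of an edge with the same index and coin, except that the coins are opposite when $j=i+1$ and the index is $i$.

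- An attempted swap at index $i-1$ or $j$ leaves distance at most $j-i+1$.
- If $j>i+1$, an attempted swap at index $i$ or $j-1$ succeeds in both copies, since every alternative between the exchanged ones is incomparable to both. The distance becomes at most $j-i-1$.
- If $j=i+1$, index $i$ makes the copies equal.
- In all other cases the distance is at most $j-i$.

The expected distance is thus at most

$$j-i+\tfrac12(q_{i-1}-q_i-q_{j-1}+q_j)=(1-1/M)(j-i).$$

Let $T$ be the transition operator. As $f$ is 2-Lipschitz, $f_n=T^nf$ is $2(1-1/M)^n$-Lipschitz. One step moves a distance of at most 1, so Hoeffding's lemma and stationarity give

$$\mathbb Ee^{\theta f_n}\le e^{2\theta^2(1-1/M)^{2n}}\,\mathbb Ee^{\theta f_{n+1}}.$$

Iterate this inequality. The functions $f_n$ converge to $\mathbb Ef$, and the exponents sum to at most $2M\theta^2\le\theta^2m^3/3$. ■

**Proposition 8** *For unrestricted evidence, there are an estimator and a sampler that run in time $m^{O(1)}\exp(O(\min\{m,\lambda^2m^3\}))$.*

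**Proof** For $U\subseteq A$, let $Z(U)$ be the total weight of the rankings of $U$ that respect the transitive closure of $v$. Then

$$Z(U)=\sum_x\phi^{|\{y\in U:\,y\succ_\sigma x\}|}\,Z(U\setminus\{x\}),$$

where $x$ ranges over the members of $U$ with no predecessor in $U$. This solves both tasks in time $2^mm^{O(1)}$.

For the other bound, let $\psi=\phi^f/\mathbb E\phi^f$, with expectations under the uniform law on $\Omega(v)$. Lemma 7 and Jensen's inequality give $\mathbb E\psi^2\le e^{4\lambda^2m^3/3}$. Draw $n=O(e^{4\lambda^2m^3/3})$ uniform extensions. By Chebyshev's inequality their mean weight estimates $Z_v/|\Omega(v)|$, and $|\Omega(v)|$ can be approximated in polynomial time.

To sample, return one of the $n$ extensions with probability proportional to its weight. By Jensen's inequality, $r$ is returned with probability at least

$$P_v(r)\,\frac{n}{\psi(r)+n-1}\ge P_v(r)\Big(1-\frac{\psi(r)}n\Big).$$

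The total variation error is therefore at most $\mathbb E\psi^2/n$. ■

## 4. Intractability of Forest Evidence

We now show that a forest on $m$ alternatives can encode a hard problem of size $m\sqrt\lambda/\ln m$. This is within a factor $O(\ln^{5/2}m)$ of the quantity in the exponent of Theorem 6. Let $\tau(G)$ be the minimum size of a vertex cover of $G$.

**Theorem 9** *For every $\Delta$ and $\varepsilon>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $(\ln^4m)/m\le\lambda\le1$. Let $G$ have maximum degree at most $\Delta$ and $n$ vertices, where*

$$2\le n\le c\,m\sqrt\lambda/\ln m.$$

*Then $\tau(G)$ can be approximated within $\varepsilon n$, with probability at least $2/3$, in time $m^{O(1)}$ plus $O(1)$ calls to either an estimator or a sampler. Every call uses forest evidence on $m$ alternatives and dispersion $\phi$.*

The proof occupies the rest of this section.

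### 4.1 A Four-State Ordering Problem

Form a digraph with $k=16n$ nodes. Each vertex $x$ of $G$ gives two nodes $x^-,x^+$ and the arc $(x^-,x^+)$. Each edge $xy$ gives the arcs $(x^+,y^-)$ and $(y^+,x^-)$. The other $14n$ nodes are isolated. There are $\mu\le(\Delta+1)n$ arcs, and each node meets at most $\Delta+1$ of them. For $s\in\{0,1,2,3\}^k$, put

$$\operatorname{cost}(s)=\sum_{\text{arcs }(p,q)}\Big(\mathbf 1[s_p>s_q]+\tfrac12\mathbf 1[s_p=s_q]\Big).$$

**Lemma 10** *The minimum cost is $\tau(G)$.*

**Proof** Given a cover $C$, assign $(x^-,x^+)$ the states $(3,0)$ if $x\in C$ and $(1,2)$ otherwise. The cost is $|C|$.

Conversely, breaking the ties of $s$ at random shows that some total order has at most $\operatorname{cost}(s)$ backward arcs. Each edge $xy$ gives a cycle $x^-x^+y^-y^+$, which must contain one of them. So the vertices that own the tails of backward arcs form a cover. ■

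### 4.2 The Construction

Put

$$b=4kL,\qquad\omega=4b,\qquad a=8(\ell+1)\omega,$$

where $L$ is the largest multiple of $2(\Delta+1)$ for which $43a\le m$. Write $L=2(\Delta+1)g$ and $J=2\lambda g^2$. Since $L=\Theta(m/(n\ln m))$, a sufficiently small $c$ ensures that

$$L\ge600,\qquad J\ge50/\varepsilon,\qquad b=\Theta(m/\ln m).\tag{1}$$

**The evidence.** Each node $p$ is represented by a *broom*. This consists of a *handle* $p_1\succ\cdots\succ p_{3L}$ and $L$ *leaves*, each required to follow $p_{3L}$. The first $2L$ members of each handle belong to class $\mathsf B$, the last $L$ to class $\mathsf T$, and the leaves to class $\mathsf M$. The brooms contain $b$ alternatives in all.

The other $m-b\ge42a$ alternatives, called *marks*, form one further chain. There are no other comparisons, so $v$ is a forest.

Number the gaps before, between and after the marks by $u=-a,-a+1,\dots$. The mark between gaps $u$ and $u+1$ has a *type*. For $u\ge40a$ the type is 3. For $u<40a$ it is given by this table:

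| $\lfloor u/a\rfloor\bmod 11$ | 0–2 | 3–6 | 7–9 | 10 |
|---|---|---|---|---|
| type | 3 | 1 | 2 | 0 |

**The reference ranking.** The ranking $\sigma$ lists the following groups in order:

$$\text{type }0,\quad\mathsf T,\quad\text{type }1,\quad\mathsf M,\quad\text{type }2,\quad\mathsf B,\quad\text{type }3.$$

Marks of one type appear in chain order. Among handles, $p_i\succ_\sigma q_j$ whenever $i>j$. Members with the same subscript $i$ appear in increasing order of broom index if $i$ is odd, and in decreasing order if $i$ is even.

It remains to order the leaves. Each arc $(p,q)$ owns two lists, each made of $g$ leaves of $p$ followed by $g$ leaves of $q$. Each broom owns two lists of equal length that hold its unused leaves. The ranking $\sigma$ takes all the first lists in a fixed order of owners, and then all the second lists in the reverse order of owners.

For distinct brooms $p$ and $q$, count the pairs consisting of a leaf $x$ of $p$ and a leaf $y$ of $q$ with $y\succ_\sigma x$. The count is

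$$L^2/2-g^2\,\mathbf 1[(p,q)\text{ is an arc}]+g^2\,\mathbf 1[(q,p)\text{ is an arc}].\tag{2}$$

Indeed, the lists of two different owners are nested, so exactly half of their pairs are counted. Of the $4g^2$ pairs owned by an arc $(p,q)$, exactly $g^2$ are counted.

### 4.3 Every Broom Chooses a State

For a class $\mathsf C$, let $aV_{\mathsf C}(u/a)$ be the number of inversions between the marks and a member of $\mathsf C$ placed in gap $u$, minus the same number for gap 0. Moving past a mark adds 1 if the mark is below $\mathsf C$ in $\sigma$, and subtracts 1 otherwise. Hence $V_{\mathsf C}$ is affine between consecutive integers, with these values:

| $z$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $V_{\mathsf B}$ | 0 | 1 | 2 | 3 | 2 | 1 | 0 | −1 | −2 | −3 | −4 | −5 |
| $V_{\mathsf T}$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 9 |
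| $V_{\mathsf M}$ | 0 | 1 | 2 | 3 | 2 | 1 | 0 | −1 | 0 | 1 | 2 | 1 |

The slopes have period 11 on $[-1,40]$. Beyond 40 all slopes are 1, and we extend the functions to $[-1,\infty)$ accordingly. For $-1\le z_1\le z_2\le z_3\le z_4$, define

$$\Psi(z)=V_{\mathsf B}(z_1)+V_{\mathsf B}(z_2)+V_{\mathsf T}(z_3)+V_{\mathsf M}(z_4).$$

Let $o_i=(11i,11i,11i,11i+7)$ for $i=0,1,2,3$. Say that $z$ is *near* $o_i$ if $\|z-o_i\|_\infty<1$.

**Lemma 11** *If $z$ is near $o_i$, then $\Psi(z)=-1+\|z-o_i\|_1$. If $z$ is near no $o_i$, then $\Psi(z)\ge0$.*

**Proof** With periodic slopes, adding 11 to every coordinate changes $\Psi$ by $2(-5)+9+1=0$. The first claim then follows from the table and the slope of $V_{\mathsf M}$ beyond 40.

For the second claim, first let $z$ be integral and continue the periodic slopes over the whole line. For $z_3=0,\dots,10$, the minimum of $\Psi$ over the other coordinates is

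$$-1,\ 0,\ 1,\ 2,\ 3,\ 4,\ 5,\ 4,\ 4,\ 3,\ 2,$$

and $-1$ is attained only at $(0,0,0,7)$. This settles integral $z$ with $z_4\le40$. If $z_4>40$, truncating the coordinates at 40 lowers $\Psi$ by at least 1, so again $\Psi(z)\ge0$.

For real $z$, replace each $z_j$ by $\lfloor z_j+\xi\rfloor$, using one uniform $\xi\in[0,1)$. This preserves the order of the coordinates and the expectation of $\Psi$. Each coordinate moves by less than 1. So if $z$ is near no $o_i$, it is never rounded to an $o_i$. ■

The *home gap* in state $i$ is $11ia$ for a member of a handle and $(11i+7)a$ for a leaf. A broom is *in state $i$* if every member is at distance less than $a$ from its home gap. A ranking is *clean* if every broom is in some state.

**Lemma 12** *For large $m$, a ranking drawn from $P_v$ is clean with probability at least $1-2/m$.*

**Proof** Given an unclean $r\in\Omega(v)$, we construct a ranking of much larger weight.

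Take the first broom $p$ that is in no state. Divide it into $L$ quadruples, the $j$th consisting of $p_j$, $p_{L+j}$, $p_{2L+j}$ and the $j$th leaf. The gap numbers of a quadruple, divided by $a$, form an argument of $\Psi$. Two quadruples cannot be near different points $o_i$, because every $\mathsf B$-member of the broom precedes every $\mathsf T$-member. Fix $i$ such that no quadruple is near any $o_{i'}$ with $i'\ne i$.

Let $N(\theta)$ count the members of the broom at distance more than $\theta$ from their home gap in state $i$. Then $N((\ell+1)\omega)=N(a/8)\ge1$, while $N(0)<2^{\ell+1}$. Hence some $\theta\in\{0,\omega,\dots,\ell\omega\}$ satisfies

$$1\le j:=N(\theta)\le2N(\theta+\omega).$$

Move each of these $j$ members toward its home gap until its distance is $\theta$. Place those arriving from earlier gaps at the start of their new gap, and those arriving from later gaps at its end, keeping their relative order. The handle stays in order and still precedes its leaves. The resulting ranking $r'$ therefore lies in $\Omega(v)$.

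We count the inversions with marks that are saved, using Lemma 11. A quadruple that was near $o_i$ saves the total distance moved by its members. Any other quadruple saves at least $a-4\theta\ge a/2\ge4\omega$. The total saving is thus at least $\omega N(\theta+\omega)\ge2bj$. At most $bj$ pairs of broom alternatives change order, so

$$d(r',\sigma)\le d(r,\sigma)-bj.$$

Given $r'$ and $j$, the ranking $r$ is determined by the names and original ranks of the moved alternatives. This leaves at most $m^{2j}$ possibilities. The unclean rankings therefore have probability at most $\sum_{j\ge1}(m^2e^{-\lambda b})^j$. By (1), $\lambda b\ge3\ln m$ for large $m$, and the sum is at most $2/m$. ■

### 4.4 The Law of the States

The *occupancy* of a state vector $s$ is $\nu=(\nu_0,\dots,\nu_3)$, where $\nu_i$ counts the brooms in state $i$. The number of rankings with given states can be far larger than the weight ratios we want to detect. We therefore need an exact identity.

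**Lemma 13** *The clean rankings with state vector $s$ have total weight*

$$F(\nu)\exp\!\big(-J(\operatorname{cost}(s)-\mu/2)\big),$$

*where $\nu$ is the occupancy of $s$, and the positive function $F$ does not depend on the arcs.*

**Proof** A *window* consists of the gaps at distance less than $a$ from a home gap. The eight windows are disjoint. Once $s$ is fixed, every comparison between a handle and its leaves holds automatically. So the arrangements inside the windows can be chosen independently.

Inversions between two marks contribute a constant. Charge to each window the inversions among its broom alternatives, and those between these alternatives and all the marks. We claim that the resulting weight, summed over the arrangements of a window of state $i$, depends only on $\nu_i$.

For a handle window, match any two sets of $\nu_i$ brooms in order of index. The induced bijection of handles preserves the classes, the evidence and the order $\sigma$. For a leaf window, match the two sets of $\nu_iL$ leaves in the order $\sigma$. This also preserves everything relevant, since leaves are mutually incomparable and have the same class. The claim follows, and these sums do not depend on the arcs.

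It remains to count the inversions between broom alternatives in different windows. A single broom contributes $2L^2$. Two brooms in the same state contribute $4L^2$. If $s_p<s_q$, the contributions are:

- $\binom{3L}2+3L/2=9L^2/2$ between the two handles;
- $2L^2$ between the handle of $p$ and the leaves of $q$;
- $L^2$ between the leaves of $p$ and the handle of $q$;
- the quantity (2) between the two sets of leaves.

These add up to $8L^2$, with a correction of $-g^2$ for a forward arc and $+g^2$ for a backward arc. The corrections total $g^2(2\operatorname{cost}(s)-\mu)$. Everything else is determined by $\nu$. ■

Call $\nu$ *balanced* if every $\nu_i\ge k/8$. Brooms in the same state repel one another, and this forces balance.

**Lemma 14** *For large $m$, the clean rankings with unbalanced occupancy have probability at most $1/m$.*

**Proof** Take two handles and subscripts $i<j$. Whichever of $p_i,q_i$ comes first precedes both $p_j$ and $q_j$. So at least one of the pairs $\{p_i,q_j\}$ and $\{q_i,p_j\}$ is inverted. Two brooms in the same state therefore have at least

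$$4L^2+\tbinom{3L}2=8L^2+(L^2-3L)/2$$

inversions between them.

Let $d_0$ count the inversions between marks, those within single brooms other than between two leaves, and those between marks and brooms when every member is in its home gap. By Lemma 11, the last count is the same for all states and is the least possible. With $Q(\nu)=\sum_i\binom{\nu_i}2$, every clean ranking satisfies

$$d(r,\sigma)\ge d_0+8L^2\tbinom k2+\tfrac12(L^2-3L)Q(\nu)-\mu g^2.$$

Now take a ranking $r^*$ with occupancy $\nu^*=(k/4,\dots,k/4)$ and every member in its home gap. Within a gap, put handles one after another and leaves in the order $\sigma$. Then

$$d(r^*,\sigma)\le d_0+8L^2\tbinom k2+\tfrac12L^2Q(\nu^*)+\mu g^2.$$

If $\nu$ is unbalanced, then $\sum_i\nu_i^2\ge k^2/64+(7k/8)^2/3=k^2/4+k^2/48$. Hence $Q(\nu)-Q(\nu^*)\ge k^2/96$. Also $Q(\nu)\le k^2/2$ and $\mu g^2\le kL^2/64$. Since $L\ge600$ and $k\ge32$,

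$$d(r,\sigma)-d(r^*,\sigma)\ge k^2L^2\Big(\frac1{192}-\frac3{4L}-\frac1{32k}\Big)\ge\frac{k^2L^2}{400}=\frac{b^2}{6400}.$$

The probability in question is thus at most $m!\,e^{-\lambda b^2/6400}$. By (1), $\lambda b^2=\Omega(m\ln^2m)$, which suffices. ■

**Proof of Theorem 9** Write $\tau=\tau(G)$. A balanced occupancy has at least $2n$ places in each state. It is therefore attained by a vector of cost $\tau$: assign the $2n$ nonisolated nodes optimally, and fill the remaining places with isolated nodes.

*Sampling.* Condition on a clean ranking with a given balanced occupancy. By Lemma 13, the cost of its states exceeds $\tau+\varepsilon n$ with probability at most $4^ke^{-J\varepsilon n}\le e^{-27n}$. The cost is never below $\tau$. So reading the states from one output of a sampler succeeds with probability at least $3/4-3/m-e^{-27n}\ge2/3$.

*Estimation.* Let $Z$ be the normalization constant of our instance. Let $Z'$ be that of the instance built with the same parameters and no arcs. Lemmas 12–14 apply to both. Put $Y=\sum_sF(\nu(s))$, summed over the vectors of balanced occupancy. Then

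$$Y\le Z'\le2Y,\qquad 4^{-k}e^{-J\tau}Y\le e^{-J\mu/2}Z\le2e^{-J\tau}Y.$$

Taking medians of $O(1)$ calls gives estimates $\hat Z$ and $\hat Z'$ that are both within a factor 2 with probability at least $2/3$. In that event, $\mu/2-J^{-1}\ln(\hat Z/\hat Z')$ is within $(k\ln4+\ln8)/J\le\varepsilon n$ of $\tau$. ■

## 5. Intractability of Unrestricted Evidence

When comparisons may link different gadgets, the same number of alternatives can encode a much larger problem. The size we obtain matches Proposition 8.

**Theorem 15** *Let $K=2^{20}$. There are $c>0$ and $n_0$ such that, whenever*

$$n_0\le n\le c\min\{m,\lambda^2m^3\},$$

*the task in Hypothesis 3 can be performed on $n$ variables in time $m^{O(1)}$ plus one call to either an estimator or a sampler. The call uses $m$ alternatives, dispersion $\phi$, and evidence of treewidth $O(n)$.*

### 5.1 An Ordering Problem with a Quadratic Gap

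Given a system, let $X$ be its $2n$ literals. Let $Y$ contain four elements for each equation, one for each satisfying assignment of its three variables. Define a partial order $\Pi$ on $X\cup Y$ by placing each $y\in Y$ after the three literals that it makes true. Put $k=|X|+|Y|$. Then $k=\Theta(n)$ and $|X||Y|=\Theta(k^2)$.

**Lemma 16** *The following hold for large $n$.*

*(a) If $3/4$ of the equations can be satisfied, there is a map $f:X\cup Y\to[2048]$, strictly increasing along $\Pi$, such that $f(x)\le f(y)$ for at most $0.74|X||Y|$ pairs $(x,y)\in X\times Y$.*

*(b) For a random system, with probability $1-o(1)$, every linear extension of $\Pi$ puts $x$ before $y$ for at least $0.748|X||Y|$ such pairs.*

**Proof** (a) Fix a good assignment. Independently give each true literal a uniform time in $(0,\frac12]$, and each false literal a uniform time in $(\frac12,1]$. Let $t_y$ be the largest time among the literals of $y$. Set

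$$f(x)=2\lceil1024\,t_x\rceil-1,\qquad f(y)=2\lceil1024\,t_y\rceil.$$

This map increases strictly along $\Pi$.

For a satisfied equation, one of its four elements has no false literal and three have two. The mean of $1-t_y$ over these elements is $\frac14(\frac58+3\cdot\frac16)=\frac9{32}$. For a violated equation, three elements have one false literal and one has three. The mean is then $\frac14(3\cdot\frac14+\frac18)=\frac7{32}$. So the overall mean is at least $17/64$.

The time of a uniformly chosen literal is uniform on $(0,1]$, and that literal belongs to a given $y$ with probability $O(1/n)$. Also, $t_x>t_y+2^{-10}$ implies $f(x)>f(y)$. The expected fraction of pairs with $f(x)>f(y)$ is therefore at least $17/64-2^{-10}-O(1/n)>0.26$. Some choice of times attains this.

(b) Fix a set of $\alpha|X|$ literals. For a random equation, the expected fraction of its four elements whose literals all lie in the set is $\alpha^3+O(1/n)$. By Hoeffding's inequality, the fraction over all of $Y$ exceeds its mean by $2^{-10}$ with probability at most $e^{-2n}$. There are $4^n$ sets, so with probability $1-o(1)$ this happens for none.

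Apply this to each initial segment of the literals in a linear extension. The fraction of pairs with $y$ before $x$ is at most $\int_0^1\alpha^3d\alpha+2^{-10}+O(1/n)<0.252$. ■

### 5.2 Amplifying the Gap with Long Chains

We place many copies of $\Pi$ along $k$ long chains. One small displacement of each chain can then arrange all the copies at once.

Let $H$ be the largest multiple of 6 with $kH^2\le m$. Taking $c$ small makes $H$ exceed any required constant, and $H=\Theta(\sqrt{m/k})$.

**The evidence.** Each $p\in X\cup Y$ has a chain of $H^2$ alternatives, cut into consecutive *blocks* $(p,1),\dots,(p,H)$ of size $H$. Call $j$ *active* if $H/3<j\le2H/3$. For each active $j$ and each relation of $\Pi$ that puts $x$ before $y$, the last member of $(x,j)$ must precede the first member of $(y,j)$.

The leftover alternatives form a chain that must follow the ends of all $k$ chains. They come last in $\sigma$, in the same order, so we ignore them from now on.

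The treewidth is $O(k)$. To see this, use bags that hold the endpoints of all blocks with two consecutive indices. The interiors of the blocks are paths that only subdivide edges.

**The reference ranking.** Cut each block into $H/2$ consecutive *couples* $u$, written $\underline u\succ\overline u$ in chain order. The ranking $\sigma$ begins with all the members $\overline u$, in order of block index $j$. For each $j$, the $Y$-chains come before the $X$-chains.

The members $\underline u$ follow in exactly the reverse order, with one change. For each active $j$, the group from the $Y$-chains is moved just ahead of the group from the $X$-chains.

Two couples are now either *nested* in $\sigma$, in the pattern $\overline u\,\overline z\,\underline z\,\underline u$, or *crossed*, in the pattern $\overline u\,\overline z\,\underline u\,\underline z$. They are crossed exactly when $u$ lies in a $Y$-chain, $z$ lies in an $X$-chain, and they have the same active index. Define

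$$C(r)=\sum_{(u,z)\text{ crossed}}\big(\mathbf 1[\overline z\succ_r\overline u]+\mathbf 1[\underline z\succ_r\underline u]\big).$$

Let $d_1$ be the number of couples, plus twice the number of nested pairs, plus the number of crossed pairs.

**Lemma 17** *Every interleaving $r$ of the chains satisfies $0\le d(r,\sigma)-d_1-C(r)\le k^2H^2$.*

**Proof** Each couple is itself inverted. In a nested pair, each member of the inner couple is inverted with at least one member of the outer couple. This gives at least two inversions.

In a crossed pair, the earlier of $\underline u,\underline z$ precedes both $\overline u$ and $\overline z$. This gives at least one inversion besides those counted by $C$.

Both bounds are exact when one couple entirely precedes the other in $r$, and neither is ever exceeded by more than 2. The couples of one chain span $H^2/2$ disjoint intervals of $r$, so two chains have fewer than $H^2$ overlapping pairs of couples. The total excess is at most $2\binom k2H^2$. ■

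**Proof of Theorem 15** Let $N_0=(kH^2)!/((H^2)!)^k$ be the number of interleavings of the chains. Put

$$W=H^3|X||Y|/6,\qquad d^*=d_1+0.748\,W,\qquad Z^*=N_0\,\phi^{d^*}.$$

The rankings with $d(r,\sigma)\ge d^*$ have total weight at most $Z^*$.

*Suppose that Lemma 16(b) holds for the system.* Take $r\in\Omega(v)$ and an active $j$. Choose one couple uniformly from each block $(p,j)$, independently. The overlined members, ordered by $r$, give a linear extension of $\Pi$, and so do the underlined members. Averaging over the choices and summing over $j$ gives

$$C(r)\ge2\cdot\frac H3\cdot\Big(\frac H2\Big)^2\cdot0.748\,|X||Y|=0.748\,W.$$

Hence every $r\in\Omega(v)$ has $d(r,\sigma)\ge d^*$, and $Z_v\le Z^*$.

*Suppose instead that $f$ is as in Lemma 16(a).* Generate a uniform interleaving by giving each chain the order statistics $U_1<\dots<U_{H^2}$ of $H^2$ independent uniform times in $[0,1]$. Call chain $p$ *well placed* if

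$$\big|H(U_i-i/H^2)-3f(p)\big|<1\qquad\text{for all }H^2/3<i\le2H^2/3.$$

The process $z\mapsto H(U_{\lceil zH^2\rceil}-z)$ converges weakly, in the uniform norm, to a Brownian bridge (Shorack and Wellner, 1986). On $[\frac13,\frac23]$, a Brownian bridge stays within $\frac12$ of any given constant with positive probability. As $f$ takes only 2048 values, there is an absolute constant $\eta>0$ such that, for large $H$, each chain is well placed with probability at least $\eta$. By independence, all chains are well placed with probability at least $\eta^k$.

In that event, the times of an active block $(p,j)$ lie strictly between $(j-2+3f(p))/H$ and $(j+1+3f(p))/H$. So $(p,j)$ entirely precedes $(p',j)$ whenever $f(p)<f(p')$. The interleaving therefore belongs to $\Omega(v)$ and has $C(r)\le0.74\,W$.

For large $H$ we have $k^2H^2\le0.004\,W$. Lemma 17 then gives $d(r,\sigma)\le d^*-0.004\,W$, and so

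$$Z_v\ge\eta^ke^{0.004\lambda W}Z^*.$$

Finally, $\lambda W=\Theta(\lambda k^2H^3)=\Theta\big(k\sqrt{\lambda^2m^3/k}\big)$. A sufficiently small $c$ thus gives $Z_v\ge e^kZ^*$.

Given an estimator, accept if its output exceeds $3Z^*$. Given a sampler, accept if its output lies in $\Omega(v)$ and has $d(r,\sigma)<d^*$. Either test accepts in case (a) with probability at least $3/4-e^{-k}$. Either test rejects a random system with probability at least $3/4-o(1)$. ■

## 6. Optimal Exponents

To apply Theorem 9 we need a gap version of vertex cover of nearly linear size. It follows from the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Theorem 18 (Dinur 2007; Papadimitriou and Yannakakis 1991)** *There are constants $\Delta$ and $\varepsilon>0$ and a polynomial-time map with the following property. It takes a 3-CNF formula with $N$ clauses to an integer $t$ and a graph $G$ of maximum degree at most $\Delta$ on $n\le N(\log N)^{O(1)}$ vertices. If the formula is satisfiable, then $\tau(G)\le t$. Otherwise $\tau(G)>t+2\varepsilon n$.*

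**Theorem 19** *The following hold for both estimation and sampling.*

*(a) Under Hypothesis 2, for $0\le\gamma<1$, the exponent on forests is $1-\gamma/2$.*

*(b) Under Hypotheses 2 and 3, for $0\le\gamma<1$ and $0\le\beta\le1$, the exponent on evidence of treewidth at most $m^\beta$ is $\max\{\beta,1-\gamma/2\}$.*

*(c) Under Hypothesis 3, for $0\le\gamma\le3/2$, the exponent on unrestricted evidence is $\min\{1,3-2\gamma\}$.*

*In each case the upper bound needs no hypothesis.*

**Proof** In Definition 1, $\lambda=\Theta(m^{-\gamma})$ and $\lambda\le\ln2$. The upper bounds follow from Theorem 6 and Proposition 8.

(a) Suppose an algorithm runs in time $\exp(O(m^e))$ with $e<1-\gamma/2$. Choose a rational $e'$ strictly between these two numbers. Given a large graph from Theorem 18, set $m=\lceil n^{1/e'}\rceil$. The conditions of Theorem 9 hold. So satisfiability can be decided with bounded error in time $\exp(O(n^{e/e'}))$, contrary to Hypothesis 2.

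(c) Suppose $0<e<e'<\min\{1,3-2\gamma\}$, and again set $m=\lceil n^{1/e'}\rceil$. Theorem 15 applies for large $n$. An algorithm with running time $\exp(O(m^e))$ would thus contradict Hypothesis 3.

(b) The class contains all forests, which gives the lower bound $1-\gamma/2$. For the lower bound $\beta$, repeat the proof of (c) with $e<e'<\beta$. The evidence has treewidth $O(n)$, which is at most $m^\beta$ for large $n$. ■

## 7. Conclusion and Future Work

Under Hypotheses 2 and 3, and in the ranges stated, Theorem 19 gives the worst-case exponent of any accurate replacement for AMP or MMP. For forests the optimum is attained by a new exact sampler. For unrestricted comparisons it is attained by two elementary methods: dynamic programming over subsets, and reweighting uniform linear extensions.

Two gaps remain. First, we have not determined the exponent on forests for $1\le\gamma<3/2$. Our algorithms give the upper bound $\min\{1-\gamma/2,\,3-2\gamma\}$, but the construction of Section 4 needs $\lambda m$ to be large. Second, Theorem 19(c) rests on an average-case hypothesis. A worst-case reduction of nearly linear size to the ordering problem of Lemma 16 would allow it to be replaced by Hypothesis 2.
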